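\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\bW}{\overline{W}}
\newcommand{\bG}{\overline{G}}
\newcommand{\F}{\mathrm{F}}

\title{A Short Proof of Lazy Training for Deep Networks\\ with Arbitrary Initialization Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theta-lazy theorem of Li, Luo and Zhou (arXiv:2404.04859) concerns fully connected networks whose output scale $\kappa$ grows like a positive power of the width $m$. It states that gradient flow drives the loss to zero at an explicit exponential rate and barely moves the weights, however $\kappa$ is divided among the layers. We give a short, self-contained proof with the same assumptions, rate and width conditions. We assemble the initialization from two independent Gaussian networks, one for the forward pass and one for the backward pass. A deterministic induction compares every parameter in a ball with this pair, and the energy identity keeps the flow in the ball. The theorem is a statement about a given sample as $m\to\infty$. We show that in general it cannot hold uniformly over samples, and we obtain uniform polynomial widths for activations such as SiLU and softplus.
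\end{abstract}

\section{Introduction}

The scale of the initialization decides whether a wide neural network learns features or behaves like a kernel method \cite{JGH,COB}. For two-layer networks, this dependence is recorded in the phase diagrams of \cite{LXMZ,CLLZX}. For any depth, Li, Luo and Zhou \cite[Theorem 1]{LLZ} identify one sufficient condition for lazy training: the product $\kappa$ of the layer scales satisfies $\lim_{m\to\infty}\log\kappa/\log m>0$.

The difficulty is that the individual scales are unrestricted. After normalization, the layers have very different learning rates, so the Gram matrix of every layer must be controlled. Moreover, layer $l$ has the activation $\sigma(\eps_l z)/\eps_l$, where $\eps_l$ can be any power of $m$. This function may be almost linear, or it may almost have a corner. The argument of \cite{LLZ} has three stages: concentration of the Gram matrices at time zero, a system of differential inequalities for the weight norms, and a long probabilistic analysis of sign changes along the trajectory.

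Our proof needs no probability estimate on trained weights. We construct a reference network whose forward and backward weights are independent, so that its Gram matrices concentrate by Bernstein's inequality. We then treat the true initialization and every parameter near it alike, as perturbations of this reference. The analysis of sign changes is replaced by the scalar inequality \eqref{eq:scalar}, which holds for all perturbations at once. Finally, the learning rates cancel in the energy identity, which gives the decay rate and the length of the trajectory together.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} develops the argument and ends with the theorem, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:A} proves two statements on Gaussian integrals. Appendix~\ref{app:B}, which the proof does not use, shows why the theorem must be read for a given sample.

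\section{Related Works}\label{sec:related}

Convergence in the kernel regime was proved for deep smooth networks by Du et al.\ \cite{Du}, and for rescaled smooth models by Chizat, Oyallon and Bach \cite{COB}. These arguments use a Lipschitz bound on the derivative, which deteriorates here as $\eps_l\to\infty$. Nguyen \cite{Ng} gave a very short proof for deep ReLU networks using only the output layer. That method yields only the last of the $L+1$ terms in the rate \eqref{eq:loss}, and this term may be negligible.

Several of our ingredients are known. Conditioning on the forward pass, and using the independence of the output layer to control the remaining low-rank term, comes from Yang \cite{Yang} and Arora et al.\ \cite{Arora}; see also \cite{TG}. Our construction \eqref{eq:coupling} is this idea written as a coupling. Perturbation bounds that are uniform on a ball were developed for ReLU by Allen-Zhu, Li and Song \cite{ALS}, and \eqref{eq:scalar} plays the role of their count of changed activations. Bounding the length of a trajectory by the decrease of the square root of the loss is the classical argument of {\L}ojasiewicz, used in overparameterized learning by Oymak and Soltanolkotabi \cite{OS}. Hermite expansions and Hadamard powers are used as in \cite{DFS,NMM}. Our contribution is to combine these ideas into one comparison that covers all scales, together with the example in Appendix~\ref{app:B}.

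\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\odot$ for the entrywise product. The positive constants $c,C$ may change from line to line. They depend only on the depth $L$, the activation $\sigma$ and the bound $c_0$ of Assumption~\ref{as:data}. We use four standard facts.
\begin{enumerate}
\item[(F1)] If $X_1,\dots,X_m$ are independent, $\E e^{|X_p|/C}\le2$ and $0<t\le1$, then $|\frac1m\sum_p(X_p-\E X_p)|\le t$ with probability at least $1-2e^{-cmt^2}$ (Bernstein's inequality \cite{Ver}).
\item[(F2)] A standard Gaussian matrix with at most $m$ rows and at most $m$ columns has norm at most $3\sqrt m$ with probability at least $1-2e^{-cm}$ \cite{Ver}.
\item[(F3)] For positive semidefinite $P,Q$, we have $\lmin(P\odot Q)\ge\lmin(P)\min_iQ_{ii}$ (by Schur's product theorem) and $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ \cite[Theorem X.1.1]{Bh}.
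\item[(F4)] Let $g_1,g_2$ be standard Gaussians with correlation $\rho$, and let $\psi_1,\psi_2$ be $C^1$ and Lipschitz, with orthonormal Hermite coefficients $\hat\psi_j(q)$. Then $\E\psi_1(g_1)\psi_2(g_2)=\sum_{q\ge0}\hat\psi_1(q)\hat\psi_2(q)\rho^q$, and its derivative in $\rho$ is $\E\psi_1'(g_1)\psi_2'(g_2)$ (the formulas of Mehler and Price; see \cite{DFS}).
\end{enumerate}

\subsection{Problem Setup}

The network is
\[
x^{[0]}=x\in\R^d,\qquad x^{[l]}=\sigma(W^{[l]}x^{[l-1]})\in\R^m\quad(l\in[L]),\qquad f_\theta(x)=W^{[L+1]}x^{[L]},
\]
where the row $W^{[L+1]}=a^\top$ holds the output weights. For a sample $S=\{(x_i,y_i)\}_{i=1}^n$, put $e_i=f_\theta(x_i)-y_i$ and $R_S(\theta)=\frac1{2n}\sum_ie_i^2$. All layers are trained by $\dot\theta=-\nabla R_S(\theta)$. The initial entries are independent, and those of $W^{[l]}$ have law $\mathcal N(0,\beta_l^2)$ with $\beta_l>0$. Set
\[
\alpha_l=\sqrt m\,\beta_l,\qquad \kappa=\alpha_1\cdots\alpha_{L+1}.
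\]

\subsection{Activation Functions and Input Samples}

We work under the assumptions of \cite{LLZ}.

\begin{assumption}\label{as:act}
The activation $\sigma$ is real analytic and not a polynomial, with $\sigma(0)=0$ and $\sigma'(0)=1$. Both $\sigma'$ and $\sigma''$ are bounded, and $\sigma'$ has distinct limits at $-\infty$ and $+\infty$.
\end{assumption}

\begin{assumption}\label{as:data}
No two inputs are parallel, $1/c_0\le\|x_i\|\le c_0$, and $|y_i|\le c_0$.
\end{assumption}

\begin{assumption}\label{as:scale}
Each limit $\gamma_l=-\lim_{m\to\infty}\log\beta_l/\log m$ exists.
\end{assumption}

Thus $\kappa=m^{\gamma+o(1)}$, where $\gamma=\frac{L+1}2-\sum_{l=1}^{L+1}\gamma_l$.

\section{Technique Overview and Main Results}\label{sec:main}

After normalizing, we proceed in three steps. Proposition~\ref{pr:ref} contains all the probability. Proposition~\ref{pr:ball} bounds the Gram matrices from below on a ball, and Proposition~\ref{pr:flow} shows that the flow stays there.

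\subsection{Normalized Outputs and Gram Matrices}

Let $\bW^{[l]}=W^{[l]}/\beta_l$ and $\bar\theta_l=\bW^{[l]}/\sqrt m=W^{[l]}/\alpha_l$. For $l\in[L]$, let
\[
\eps_l=\frac{\alpha_1\cdots\alpha_l}{\sqrt m},\qquad \phi_l(z)=\frac{\sigma(\eps_lz)}{\eps_l},\qquad \eps_*=\max_{l\in[L]}\eps_l .
\]
Then $|\phi_l'|\le C$ and $|\phi_l''|\le C\eps_*$. Starting from $\bar x_i^{[0]}=x_i$ and $b_i^{[L+1]}=1$, the normalized forward and backward passes are, for $l\in[L]$,
\begin{align}
z_i^{[l]}&=\bW^{[l]}\bar x_i^{[l-1]},& \bar x_i^{[l]}&=\phi_l(z_i^{[l]})/\sqrt m,\label{eq:fwd}\\
u_i^{[l]}&=(\bW^{[l+1]})^\top b_i^{[l+1]},& b_i^{[l]}&=\phi_l'(z_i^{[l]})\odot u_i^{[l]}/\sqrt m.\label{eq:bwd}
\end{align}
We have $f_\theta(x_i)=\kappa\bar f_i$ with $\bar f_i=\bW^{[L+1]}\bar x_i^{[L]}/\sqrt m$. The chain rule gives $\nabla_{\bar\theta_l}\bar f_i=b_i^{[l]}\otimes\bar x_i^{[l-1]}$ for $l\in[L+1]$. We denote the Gram matrix of these $n$ gradients by $\bG^{[l]}(\theta)$.

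\subsection{Normalized Limiting Gram Matrices}

Let $\Sigma^{[0]}_{ij}=\langle x_i,x_j\rangle$. For $l\in[L]$ and $\zeta\sim\mathcal N(0,\Sigma^{[l-1]})$, let
\[
\Sigma^{[l]}_{ij}=\E\,\phi_l(\zeta_i)\phi_l(\zeta_j),\qquad \Gamma^{[l]}_{ij}=\E\,\phi_l'(\zeta_i)\phi_l'(\zeta_j).
\]
The limiting Gram matrices of \cite{LLZ} are $K^{[L+1]}=\Sigma^{[L]}$ and $K^{[l]}=\Sigma^{[l-1]}\odot\Gamma^{[l]}\odot\dots\odot\Gamma^{[L]}$ for $l\in[L]$. Put
\[
\lambda_S=\min_{l\in[L+1]}\lmin(K^{[l]}),\qquad N=n/\lambda_S .
\]
These quantities depend on $m$ through the $\eps_l$. If $\eps_*\to0$ and $n>d$, then $\Sigma^{[L]}$ tends to the singular matrix $\Sigma^{[0]}$, so $\lambda_S\to0$. The next proposition shows that $\lambda_S$ can be small only when $\eps_*$ is.

\begin{proposition}\label{pr:pos}
The diagonal entries of all $\Sigma^{[l]}$ and $\Gamma^{[l]}$ lie in $[c,C]$; in particular $\lambda_S\le C$. There are $c_S,q_S>0$, depending only on $S,L,\sigma$, such that $\lambda_S\ge c_S\min(1,\eps_*)^{q_S}$.
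\end{proposition}

Fix an interval $J=[c,C]$ containing $\frac12\Sigma^{[l]}_{ii}$ and $2\Sigma^{[l]}_{ii}$ for all $i,l$. We next specify how small an error $\eta$ must be for its effect on $\phi_l'$ to stay within a tolerance $\delta$. For a standard Gaussian $\xi=(g,h)\in\R^2$, define
\[
\omega(t)=\sup_{\eps>0}\E\Big[(1+h^2)\sup_{|v|\le t\|\xi\|}\big|\sigma'(\eps(g+v))-\sigma'(\eps g)\big|\Big].
\]
The functions $y\mapsto\sigma'(\pm e^y)$ have finite limits at both ends, so they are uniformly continuous. Hence, for $g\ne0$, the integrand tends to zero with $t$, uniformly in $\eps$. By dominated convergence, $\omega(t)\to0$ as $t\to0$.

\begin{definition}
Let $0<\delta\le\frac12$. A number $\eta>0$ is \emph{$\delta$-admissible} if
\[
\text{\rm(a)}\ \ \eta\,\big(1+\eps_*^2\log(1/\delta)\big)\le\delta,\qquad\text{or}\qquad\text{\rm(b)}\ \ \eta\le\delta^2\ \text{ and }\ \omega(\sqrt\eta)\le\delta .
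\]
\end{definition}

In both cases $\eta\le\delta$. For a $2\times2$ covariance matrix $P$, write $F_\psi(P)=\E\,\psi(\zeta_1)\psi(\zeta_2)$ with $\zeta\sim\mathcal N(0,P)$.

\begin{lemma}\label{le:gate}
Let $\eta$ be $\delta$-admissible and let $\phi=\phi_l$.
\begin{enumerate}
\item[\rm(i)] If $P,Q$ have diagonal entries in $J$ and $\|P-Q\|\le c\eta$, then $|F_\phi(P)-F_\phi(Q)|\le C\|P-Q\|$ and $|F_{\phi'}(P)-F_{\phi'}(Q)|\le C\delta$.
\item[\rm(ii)] For each $s>0$ with $s^2\in J$, there is a function $0\le\Psi_s(g,h)\le Ch^2$ with $\E\Psi_s(\xi)\le C\delta$ such that, for all real $z,g,h$,
\begin{equation}\label{eq:scalar}
h^2\,|\phi'(z)-\phi'(sg)|^2\le C(\delta/\eta)^2\,|z-sg|^2+\Psi_s(g,h).
\end{equation}
\end{enumerate}
\end{lemma}

The term $\Psi_s$ does not involve $z$, so $z$ may depend on $g$ and $h$ in any way. Proposition~\ref{pr:pos} and Lemma~\ref{le:gate} are proved in Appendix~\ref{app:A}.

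\subsection{A Reference Network at Initial Stage}

Take independent standard Gaussian matrices $A^{[1]},\dots,A^{[L]}$ and $B^{[2]},\dots,B^{[L+1]}$, each of the same shape as the corresponding $W^{[l]}$. Define $\tilde z_i^{[l]},\tilde x_i^{[l]},\tilde u_i^{[l]},\tilde b_i^{[l]}$ by running \eqref{eq:fwd} with $A$ in place of $\bW$, and then \eqref{eq:bwd} with $B$ in place of $\bW$. Let $\Pi_l$ be the orthogonal projection onto the span of $\tilde x_1^{[l-1]},\dots,\tilde x_n^{[l-1]}$, and set
\begin{equation}\label{eq:coupling}
\bW_0^{[1]}=A^{[1]},\qquad \bW_0^{[l]}=A^{[l]}\Pi_l+B^{[l]}(I-\Pi_l)\quad(2\le l\le L),\qquad \bW_0^{[L+1]}=B^{[L+1]}.
\end{equation}
Given the matrices of index less than $l$, the projection $\Pi_l$ is fixed, and the rows of $\bW_0^{[l]}$ are independent centered Gaussians with covariance $\Pi_l+(I-\Pi_l)=I$. So the $\bW_0^{[l]}$ are independent standard Gaussian matrices, and we may use them as the normalized initialization. Since $\bW_0^{[l]}\tilde x_i^{[l-1]}=\tilde z_i^{[l]}$, the initial forward pass equals the reference one.

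\begin{proposition}\label{pr:ref}
Let $\delta\le1/(2n)$ and let $\eta$ be $\delta$-admissible. With probability at least $1-Cn^2e^{-cm\eta^2}$, the following hold for all $i,j$, all $z\in\R^m$, and all layers $l$ for which the terms are defined:
\begin{gather}
\|A^{[l]}\|,\|B^{[l]}\|\le3\sqrt m\ \ (l\ge2),\qquad \|\bar\theta_l(0)\|_\F\ge\tfrac12,\qquad |\bar f_i(0)|\le\eta,\label{eq:E1}\\
\big|\langle\tilde x_i^{[l]},\tilde x_j^{[l]}\rangle-\Sigma^{[l]}_{ij}\big|\le C\delta,\qquad \Big|\langle\tilde b_i^{[l]},\tilde b_j^{[l]}\rangle-\prod_{k=l}^L\Gamma^{[k]}_{ij}\Big|\le C\delta,\label{eq:E2}\\
\big\|\big(\phi_l'(z)-\phi_l'(\tilde z_i^{[l]})\big)\odot\tilde u_i^{[l]}\big\|\le C(\delta/\eta)\|z-\tilde z_i^{[l]}\|+C\sqrt{m\delta},\label{eq:E3}\\
\big\|(\bW_0^{[l]}-B^{[l]})^\top\tilde b_i^{[l]}\big\|\le C\sqrt{m\delta}.\label{eq:E4}
\end{gather}
\end{proposition}

\begin{proof}
We discard at most $Cn^2$ events, each of probability at most $2e^{-cm\eta^2}$.

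\emph{Forward pass.} Let $\Delta_l=\max_{i,j}|\langle\tilde x_i^{[l]},\tilde x_j^{[l]}\rangle-\Sigma^{[l]}_{ij}|$, so that $\Delta_0=0$. Given $A^{[1]},\dots,A^{[l-1]}$, the pairs $(\tilde z^{[l]}_{ip},\tilde z^{[l]}_{jp})$, $p\in[m]$, are independent Gaussians. Their covariance $P$ is the Gram matrix of $\tilde x_i^{[l-1]},\tilde x_j^{[l-1]}$. By (F1), the averages
\[
\langle\tilde x_i^{[l]},\tilde x_j^{[l]}\rangle\qquad\text{and}\qquad\widehat\Gamma^{[l]}_{ij}:=\frac1m\sum_p\phi_l'(\tilde z^{[l]}_{ip})\phi_l'(\tilde z^{[l]}_{jp})
\]
are within $c_1\eta$ of $F_{\phi_l}(P)$ and $F_{\phi_l'}(P)$, where $c_1$ is a small constant. Lemma~\ref{le:gate}(i) gives $\Delta_l\le c_1\eta+C\Delta_{l-1}$ and $|\widehat\Gamma^{[l]}_{ij}-\Gamma^{[l]}_{ij}|\le C\delta$. By induction $\Delta_l\le Cc_1\eta$, and we choose $c_1$ so small that the lemma applies at every step.

\emph{Backward pass.} Given all the $A^{[k]}$ and the $B^{[k]}$ with $k>l+1$, the pairs $(\tilde u^{[l]}_{ip},\tilde u^{[l]}_{jp})$ are independent Gaussians. Their covariance is the Gram matrix of $\tilde b_i^{[l+1]},\tilde b_j^{[l+1]}$, which is bounded by downward induction. By (F1), $\langle\tilde b_i^{[l]},\tilde b_j^{[l]}\rangle$ is within $\delta$ of $\widehat\Gamma^{[l]}_{ij}\langle\tilde b_i^{[l+1]},\tilde b_j^{[l+1]}\rangle$. This proves \eqref{eq:E2}.

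\emph{Proof of \eqref{eq:E1}.} The norm bounds follow from (F2) and (F1), since every layer has at least $m$ entries. Given the $A^{[k]}$, the variable $\bar f_i(0)$ is a centered Gaussian of variance $\|\tilde x_i^{[L]}\|^2/m\le C/m$.

\emph{Proof of \eqref{eq:E3}.} Write $\tilde z_i^{[l]}=sg$ with $s=\|\tilde x_i^{[l-1]}\|$. Write $\tilde b_i^{[l+1]}=\|\tilde b_i^{[l+1]}\|v$ with $v$ a unit vector independent of $B^{[l+1]}$, so that $\tilde u_i^{[l]}=\|\tilde b_i^{[l+1]}\|h$ for $h=(B^{[l+1]})^\top v$. Given $A^{[1]},\dots,A^{[l-1]}$, the vectors $g,h\in\R^m$ are independent standard Gaussians. Hence $\sum_p\Psi_s(g_p,h_p)\le Cm\delta$ by (F1). Now sum \eqref{eq:scalar} over the coordinates.

\emph{Proof of \eqref{eq:E4}.} The vector vanishes for $l=L+1$. For $2\le l\le L$ it equals $\Pi_l(A^{[l]}-B^{[l]})^\top\tilde b_i^{[l]}$. Condition on everything except $B^{[L+1]}$. By \eqref{eq:bwd} and the bounds on the square matrices, $\tilde b_i^{[l]}$ is a linear function of $B^{[L+1]}$ of norm at most $C/\sqrt m$. So our vector is the image of $B^{[L+1]}$ under a linear map of rank at most $n$ and norm at most $C$. It depends on at most $n$ orthonormal coordinates of $B^{[L+1]}$, and we discard the events that one of them exceeds $\sqrt m\,\eta$ in modulus. Its norm is then at most $C\sqrt{nm}\,\eta\le C\sqrt{m\delta}$.
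\end{proof}

\subsection{Least Eigenvalue of Normalized Gram Matrices on a Ball}

\begin{proposition}\label{pr:ball}
There is a constant $c_*\in(0,\frac19]$, depending only on $L,\sigma,c_0$, with the following property. Let $\delta=c_*/N$, let $\eta$ be $\delta$-admissible, and let $r=\eta/\sqrt\delta$. On the event of Proposition~\ref{pr:ref}, every $\theta$ with $\max_l\|\bar\theta_l-\bar\theta_l(0)\|_\F\le r$ satisfies
\[
\lmin\big(\bG^{[l]}(\theta)\big)\ge\lambda_S/2,\qquad l\in[L+1].
\]
\end{proposition}

\begin{proof}
Since $\lambda_S\le C$, we have $\delta\le1/(2n)$ for small $c_*$. Note that $r\le\sqrt\delta\le1$, that $\|\bW^{[l]}-\bW_0^{[l]}\|\le r\sqrt m$, and that $\|\bW^{[l]}\|\le7\sqrt m$ for $l\ge2$. We drop the index $i$. In the identity
\[
z^{[l]}-\tilde z^{[l]}=(\bW^{[l]}-\bW_0^{[l]})\tilde x^{[l-1]}+\bW^{[l]}(\bar x^{[l-1]}-\tilde x^{[l-1]}),
\]
the last term vanishes for $l=1$. As $|\phi_l'|\le C$, induction gives $\|z^{[l]}-\tilde z^{[l]}\|\le Cr\sqrt m$ and $\|\bar x^{[l]}-\tilde x^{[l]}\|\le Cr$. For the backward pass,
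\begin{align*}
u^{[l-1]}-\tilde u^{[l-1]}&=(\bW^{[l]})^\top(b^{[l]}-\tilde b^{[l]})+(\bW^{[l]}-\bW_0^{[l]})^\top\tilde b^{[l]}+(\bW_0^{[l]}-B^{[l]})^\top\tilde b^{[l]},\\
\sqrt m\,(b^{[l]}-\tilde b^{[l]})&=\phi_l'(z^{[l]})\odot(u^{[l]}-\tilde u^{[l]})+\big(\phi_l'(z^{[l]})-\phi_l'(\tilde z^{[l]})\big)\odot\tilde u^{[l]}.
\end{align*}
On each right side, every term after the first has norm at most $C\sqrt{m\delta}$, by \eqref{eq:E2}--\eqref{eq:E4} and $(\delta/\eta)r=\sqrt\delta$. Downward induction from $b^{[L+1]}=\tilde b^{[L+1]}$ gives $\|b^{[l]}-\tilde b^{[l]}\|\le C\sqrt\delta$.

Thus each gradient $b_i^{[l]}\otimes\bar x_i^{[l-1]}$ is within $C\sqrt\delta$ of $\tilde b_i^{[l]}\otimes\tilde x_i^{[l-1]}$. By \eqref{eq:E2}, the Gram matrix of the latter is entrywise within $C\delta$ of $K^{[l]}$. For a unit vector $v\in\R^n$, the triangle inequality gives
\[
\Big\|\sum_iv_i\,b_i^{[l]}\otimes\bar x_i^{[l-1]}\Big\|_\F\ge\sqrt{\lambda_S-Cn\delta}-C\sqrt{n\delta}.
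\]
Since $n\delta=c_*\lambda_S$, this is at least $\sqrt{\lambda_S/2}$ for small $c_*$.
\end{proof}

\subsection{Theta-lazy Regime}

From now on $\delta=c_*/N$. The next statement holds for every width and every choice of scales.

\begin{proposition}\label{pr:flow}
Let $\eta$ be $\delta$-admissible and let $\kappa\ge c_0/\eta$. With probability at least $1-Cn^2e^{-cm\eta^2}$, for all $t\ge0$ and $l\in[L+1]$,
\begin{gather}
R_S(\theta(t))\le\exp\Big(-\frac{\lambda_S}{n}\Big(\sum_{k=1}^{L+1}\frac{\kappa^2}{\alpha_k^2}\Big)t\Big)R_S(\theta(0)),\label{eq:loss}\\
\mathrm{RD}_l(t):=\frac{\|W^{[l]}(t)-W^{[l]}(0)\|_\F}{\|W^{[l]}(0)\|_\F}\le2\sqrt\eta .\label{eq:RD}
\end{gather}
\end{proposition}

\begin{proof}
Work on the event of Proposition~\ref{pr:ref}. Write $R=R_S(\theta(t))$ and $\nabla_l=\nabla_{\bar\theta_l}$, so that the flow is $\dot{\bar\theta}_l=-\alpha_l^{-2}\nabla_lR$. While it stays in the ball of Proposition~\ref{pr:ball},
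\[
\|\nabla_lR\|_\F^2=\frac{\kappa^2}{n^2}\,e^\top\bG^{[l]}e\ge\frac{\kappa^2R}{N}.
\]
We use the energy identity in two ways:
\[
-\dot R=\sum_l\frac{\|\nabla_lR\|_\F^2}{\alpha_l^2}\ge\frac RN\sum_l\frac{\kappa^2}{\alpha_l^2},\qquad
-\dot R=\sum_l\|\nabla_lR\|_\F\,\|\dot{\bar\theta}_l\|_\F\ge\kappa\sqrt{\frac RN}\,\sum_l\|\dot{\bar\theta}_l\|_\F .
\]
The first gives \eqref{eq:loss}. Divide the second by $\sqrt R$ and integrate; if $R=0$, the flow is stationary. Since $|e_i(0)|\le\kappa\eta+c_0\le2\kappa\eta$, we obtain
\[
\sum_l\|\bar\theta_l(t)-\bar\theta_l(0)\|_\F\le\frac{2\sqrt{NR(0)}}{\kappa}\le\sqrt{8N}\,\eta<r .
\]
So the flow never reaches the boundary of the ball. It therefore exists, and obeys these bounds, for all time. Finally, \eqref{eq:E1} gives $\mathrm{RD}_l(t)\le2r\le2\sqrt\eta$.
\end{proof}

\subsection{Statement of the Theorem}

\begin{theorem}[{\cite[Theorem 1]{LLZ}}]\label{th:main}
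Fix a depth, an activation, a sample and scales satisfying Assumptions~\ref{as:act}--\ref{as:scale}, with $\gamma>0$. Let $\nu=\min(\gamma/2,1/4)$. For all sufficiently large $m$ satisfying
\begin{equation}\label{eq:width}
m=\Omega\Big(\frac{n^2}{\lambda_S^2}\log n\Big)\qquad\text{and}\qquad m=\Omega\Big(\Big(\frac n{\lambda_S}\Big)^{2/\gamma}\Big),
\end{equation}
the following hold with probability at least $1-Cn^2\big(e^{-cm\lambda_S^2/n^2}+e^{-c\sqrt m}\big)$. The loss satisfies \eqref{eq:loss} for all $t\ge0$, and
\[
\max_{l\in[L+1]}\ \sup_{t\ge0}\ \mathrm{RD}_l(t)\le2m^{-\nu/2}.
\]
In particular, the relative change of every $W^{[l]}$ and of $a$ tends to zero as $m\to\infty$, uniformly in time.
\end{theorem}

\begin{proof}
Take $\eta=\min(\delta/2,m^{-\nu})$. By Proposition~\ref{pr:pos}, $\min(1,\eps_*)^{q_S}\le n/(c_SN)$. Hence there is $N_*$, independent of $m$, such that $N\ge N_*$ implies $\eps_*^2\log(1/\delta)\le1$. In that case $\eta$ satisfies (a). If $N<N_*$, then $\delta>c_*/N_*$, and $\eta$ satisfies (b) for large $m$ because $\omega(m^{-\nu/2})\to0$. So $\eta$ is $\delta$-admissible.

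By \eqref{eq:width}, $1/\eta=O(m^{\gamma/2})$, whereas $\kappa=m^{\gamma+o(1)}$. Thus $\kappa\ge c_0/\eta$ for large $m$. Apply Proposition~\ref{pr:flow}, and note that $m\eta^2\ge c\min(m/N^2,\sqrt m)$.
\end{proof}

\begin{remark}
The statement in \cite{LLZ} also lists $m=\Omega(N^{1/\gamma})$, which follows from \eqref{eq:width} because $N\ge c$. The first condition in \eqref{eq:width} serves only to make $n^2e^{-cm\lambda_S^2/n^2}$ small. Up to constants, this is the leading term of the failure probability specified in the remark after \cite[Theorem 1]{LLZ}. The threshold implicit in ``sufficiently large'' depends on the sample. This is unavoidable: by Appendix~\ref{app:B}, under Assumption~\ref{as:act} alone no width polynomial in $n/\lambda_S$ works for all samples.
\end{remark}

\begin{remark}\label{re:uniform}
Proposition~\ref{pr:flow} is uniform over samples, and it gives polynomial widths in two cases.

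First, if $\eps_*$ is bounded, then (a) allows $\eta$ of order $1/(N\log(2+N))$.

Second, suppose that $\sigma''\in L^1(\R)$, as for the SiLU and softplus examples of \cite{LLZ}. The inner supremum in the definition of $\omega$ is at most $\int\mathbf 1\{|y-g|\le t\|\xi\|\}\,\eps|\sigma''(\eps y)|\,dy$. For each $y$, this event meets the annulus $k-1\le\|\xi\|<k$ in area at most $4tk^2$. Summing over $k$ gives $\omega(t)\le Ct$, so every $\eta\le c/N^2$ is $\delta$-admissible. Hence, for arbitrary scales, $\kappa\ge CN^2$ implies \eqref{eq:loss} with probability at least $1-Cn^2e^{-cm/N^4}$. If $\kappa\ge m^\gamma$ and $\gamma<\frac12$, we may take $\eta=c_0m^{-\gamma}$. Then $m\ge(CN^2)^{1/\gamma}$ alone gives \eqref{eq:loss} and \eqref{eq:RD} with probability at least $1-Cn^2e^{-cm^{1-2\gamma}}$.

For comparison, \cite[Appendix B.2]{LLZ} requires $\kappa\ge CN^2\sqrt{R_S(\theta(0))}$. The initial loss is typically at least of order $\kappa^2/m$, so that argument also needs $m$ of order at least $N^4$.
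\end{remark}

\section{Conclusions}\label{sec:concl}

The theta-lazy theorem follows from one comparison and the energy identity. On a ball around the initialization, the gradients of every layer are close to those of a network with independent forward and backward weights. Inside that ball, the normalized trajectory has length at most $2\sqrt{NR_S(\theta(0))}/\kappa$. The layerwise learning rates $\alpha_l^{-2}$ do not appear in this bound, which explains why the condition for laziness involves the product $\kappa$.

\appendix
\section{Detailed Proofs on Gaussian Integrals}\label{app:A}

\subsection{Proof of Proposition \ref{pr:pos}}

Let $\sigma_t(z)=\sigma(tz)/t$, so that $\phi_l(sz)=s\,\sigma_{\eps_ls}(z)$ and $\phi_l'(sz)=\sigma'_{\eps_ls}(z)$. Let $D_k(\psi)$ be the squared distance in $L^2[-1,1]$ from $\psi$ to the polynomials of degree less than $k$; thus $D_0$ is the squared norm.

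In this space, $\sigma_t$ and $\sigma_t'$ extend continuously to $t\in[0,\infty]$. Here $\sigma_0(z)=z$, and $\sigma_\infty$ is piecewise linear with a corner at zero. No $\sigma_t$ is constant, so $D_1(\sigma_t)\ge c$ and $D_0(\sigma_t')\ge c$ by compactness. The Gaussian density exceeds $\frac15$ on $[-1,1]$, and $|\sigma_t'|\le C$, so the bounds on the diagonal entries follow by induction on $l$.

For $t\in(0,\infty]$, neither $\sigma_t$ nor $\sigma_t'$ is a polynomial on $[-1,1]$. The functions $t^2D_k(\sigma_t)$ and $D_k(\sigma_t')$ are analytic at $t=0$, so they vanish there to at most finite order. Hence there are $c_k,q_k>0$ with
\begin{equation}\label{eq:Dk}
\min\{D_k(\sigma_t),D_k(\sigma_t')\}\ge c_k\min(1,t)^{q_k}\qquad(t>0).
\end{equation}

Let $\zeta\sim\mathcal N(0,\Sigma^{[l-1]})$ have standard deviations $s_i$ and correlation matrix $P$. By (F3), $\lmin(P^{\odot q})$ is nondecreasing in $q$. Keeping only the terms $q\ge k$ in (F4), we get, for $\psi\in\{\phi_l,\phi_l'\}$,
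\begin{equation}\label{eq:herm}
\lmin\big(\E\,\psi(\zeta)\psi(\zeta)^\top\big)\ge\tfrac15\,\lmin(P^{\odot k})\,\min_iD_k\big(\psi(s_i\,\cdot)\big).
\end{equation}
Taking $k=1$ gives $\lmin(\Sigma^{[l]})\ge c\,\lmin(\Sigma^{[l-1]})$. Applied to each pair of non-parallel inputs, this shows that in every layer $|P_{ij}|\le\rho_S<1$ for $i\ne j$, with $\rho_S$ independent of the scales. Choose $k\ge1$ with $n\rho_S^k\le\frac12$, so that $\lmin(P^{\odot k})\ge\frac12$.

Let $l_*$ be a layer with $\eps_{l_*}=\eps_*$. By \eqref{eq:Dk} and \eqref{eq:herm}, the least eigenvalues of $\Gamma^{[l_*]}$ and $\Sigma^{[l_*]}$, and hence of every later $\Sigma^{[l]}$, are at least $c_S\min(1,\eps_*)^{q_k}$. Each $K^{[l]}$ has one of these matrices as a Hadamard factor, so (F3) completes the proof.\qed

\subsection{Proof of Lemma \ref{le:gate}}

(i) Suppose $|\psi(0)|\le1$ and $|\psi'|\le M$. Write $F_\psi(P)=\E\,\psi(s_1g_1)\psi(s_2g_2)$, where $g_1,g_2$ are standard Gaussians with correlation $\rho$. The derivatives in $s_1,s_2$ are bounded by $CM(1+M)$, and by (F4) the derivative in $\rho$ is bounded by $CM^2$. The triple $(s_1,s_2,\rho)$ is a Lipschitz function of $P$ when the diagonal lies in $J$. So $F_\psi$ is $C(1+M^2)$-Lipschitz. This proves the claim for $\phi$, and also for $\phi'$ in case (a).

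In case (b), couple the two Gaussian vectors as $P^{1/2}\xi$ and $Q^{1/2}\xi$. By (F3), their $j$th coordinates differ by at most $\sqrt{c\eta}\,\|\xi\|\le\sqrt{P_{jj}\eta}\,\|\xi\|$. By the rotation invariance of $\xi$, the corresponding values of $\phi'$ differ in $L^1$ by at most $\omega(\sqrt\eta)\le\delta$. The claim follows because $\phi'$ is bounded.

(ii) In case (a), let $T=2\sqrt{\log(1/\delta)}$ and $\Psi_s=Ch^2\mathbf 1\{|h|>T\}$. Then $\E\Psi_s\le Ce^{-T^2/4}=C\delta$, and $\Psi_s$ bounds the left side of \eqref{eq:scalar} when $|h|>T$. When $|h|\le T$, the left side is at most $C\eps_*^2T^2|z-sg|^2$, and $\eps_*T\le1+\eps_*^2\log(1/\delta)\le\delta/\eta$.

In case (b), let
\[
\Psi_s(g,h)=Ch^2\sup_{|v|\le\sqrt\eta\,|h|}|\phi'(s(g+v))-\phi'(sg)|,
\]
so that $\E\Psi_s\le C\omega(\sqrt\eta)\le C\delta$. It bounds the left side of \eqref{eq:scalar} when $|z-sg|\le s\sqrt\eta\,|h|$. Otherwise the left side is at most $Ch^2\le C|z-sg|^2/\eta$, and $1/\eta\le(\delta/\eta)^2$.\qed

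\section{Dependence of the Width Threshold on the Sample}\label{app:B}

Assumption~\ref{as:act} gives no rate for the convergence of $\sigma'$ at infinity. Slowly decaying oscillations of $\sigma'$ can then trap every neuron.

\begin{proposition}
Let $L=1$, $d=2$, $\beta_1=m$ and $\beta_2=m^3$, so that $\kappa=m^5$. There is an activation satisfying Assumption~\ref{as:act} with the following property. For every $k\ge1$, there are a sample satisfying Assumption~\ref{as:data} with $c_0=2$ and a width $m\ge(2+N)^k$ for which \eqref{eq:loss} fails with probability at least $1/m$.
\end{proposition}

For large $k$, the probability $1/m$ exceeds both $Cn^2e^{-cm/N^2}$ and $\exp(-m^\epsilon)$, for any fixed $\epsilon>0$.

\begin{proof}
For a sequence $T_j\ge1$, define $\sigma$ by $\sigma(0)=0$ and
\[
\sigma'(z)=1+\tanh z+\tau(z)\sin z,\qquad \tau(z)=\sum_{j\ge1}\frac{2^{-j}}{1+(z/T_j)^2}.
\]
The function $\tau$ is analytic for $|\operatorname{Im}z|<\frac12$. On $\R$ it decreases from $1$ to $0$ as $|z|$ grows, and $|\tau'|\le1$. So Assumption~\ref{as:act} holds. Also $|\sigma'|\le3$, and $|\sigma(z)-2z_+|\le3$ by the second mean value theorem, where $z_+=\max(z,0)$.

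Fix $k$. We construct a sample depending only on $k$, and prove the claim for all large $m$, uniformly over the sequences with $T_k=m^2$. Choosing one such $m_k$ for each $k$ and setting $T_k=m_k^2$ then proves the proposition.

\emph{The sample.} Let $q$ be a large even integer and $n=2q$. Take $r_1,\dots,r_q\in[1,1+1/q]$ linearly independent over $\mathbb Q$. By Kronecker's theorem, the line $s\mapsto(r_is)_i$ is dense modulo $2\pi$. By compactness there is $\ell\ge1$ such that, for any phases $\vartheta_i$, every open interval of length $\ell$ contains a point $s$ with $\sin(r_is+\vartheta_i)>\frac34$ for all $i$. Put $\mu=1/(8q^2\ell)$, let all labels be $1$, and let
\[
x_i=r_i(1,i\mu),\qquad x_{q+i}=r_i(i\mu,1),\qquad i\in[q].
\]

\emph{The initialization.} Here $|\phi_1(z)-2z_+|\le3/m$. For a standard Gaussian $w$, the covariance matrix of $(2\langle w,x_i\rangle_+)_i$ is positive definite, because these functions have their corners on distinct lines. The covariance matrix of $(\phi_1(\langle w,x_i\rangle))_i$ converges to it. This matrix is dominated by $K^{[2]}$, and also by $K^{[1]}$, by the Gaussian Poincar\'e inequality $\operatorname{Var}\psi(w)\le\E\|\nabla\psi(w)\|^2$. So $N$ stays bounded as $m\to\infty$.

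Likewise, the rescaled residual $\hat e=m^{-9/2}e$ at time zero converges in law to a nondegenerate Gaussian vector. Let $w_p$ be the rows of $W^{[1]}$. With probability bounded below as $m\to\infty$, we have for all $i,p$
\[
|\hat e_i(0)-(-1)^i|\le\frac1{2n},\qquad m\le|a_p(0)|\le m^3\log m,\qquad \|w_p(0)\|\le m\log m .
\]
We work on this event.

\emph{Trapping.} Consider the largest interval $[0,t_1]\subset[0,m^{-6}]$ on which $|\hat e_i-(-1)^i|\le1/n$ and $|a_p-a_p(0)|\le1$ for all $i,p$. On it, $a_p$ keeps its sign, and the first coordinate of $\dot w_p$ is $-m^{9/2}a_pV(w_p)/n$, where
\[
V(w)=\sum_{i=1}^n\hat e_i\,\sigma'(\langle w,x_i\rangle)\,x_{i,1}=\sum_{i=1}^q(-1)^i\tau(\langle w,x_i\rangle)\sin\langle w,x_i\rangle+O(1).
\]
The error is bounded by an absolute constant. Indeed, each term with $i>q$ is $O(1/q)$. For $i\le q$, replacing $\hat e_ir_i$ by $(-1)^i$, and $r_i$ by $1$ inside $\tanh$, costs $O(1/q)$ per term. The terms $1+\tanh$ then form an alternating sum of a bounded monotone sequence.

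On the square $\|w-w_p(0)\|_\infty\le\ell$ we have $|\langle w,x_i\rangle|\le T_k$, so $\tau\ge2^{-k-1}$. Moving the second coordinate of $w$ by at most $\ell$ changes $\langle w,x_i\rangle$ by at most $\frac14$ for $i\le q$. By the choice of $\ell$, on each side of $w_p(0)$ there is therefore a vertical segment across the square on which $V\ge q2^{-k-2}-O(1)>0$, provided $q$ is large. In the same way there is one on which $V<0$. The same holds with the two coordinates exchanged. Selecting four segments according to the sign of $a_p$, we enclose $w_p(0)$ in a rectangle on whose boundary the velocity points strictly inward. Hence $\|w_p-w_p(0)\|_\infty\le\ell$ on $[0,t_1]$.

It follows that $|\dot a_p|=O(m^{11/2}\log m)$, so $|a_p-a_p(0)|=o(1)$ and $|e_i-e_i(0)|=O(m^4\log m)=o(m^{9/2})$. For large $m$ this forces $t_1=m^{-6}$, and then $R_S(\theta(t_1))\ge\frac14R_S(\theta(0))>0$. But $\kappa^2/\alpha_1^2=m^7$, so \eqref{eq:loss} would give $R_S(\theta(t_1))\le e^{-m/N}R_S(\theta(0))$, which is false for large $m$.
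\end{proof}

\end{document}
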